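# Lower Bounds for Skeleton Simplification via Hyperbolic Volume and Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

A skeleton graph extracted from noisy data has to be simplified, and the usual rule is to discard branches and loops of small persistence. Once the $n$ nodes of a Reeb graph are sorted, its branches can be measured in almost linear time. For loops the standard bound is $O(n\log n)$, and the known matching lower bounds come from sorting. We show that in two models the logarithm survives sorting. Suppose that small loops are to be identified with relative tolerance $\eta\in[1/n,1/2]$. Any straight-line program that builds these loops by multiplying and inverting paths needs $\Omega(n\log(1/\eta))$ steps, even with cancellation and full knowledge of the graph. The proof uses the volume of hyperbolic 3-manifolds. Any deterministic or Las Vegas sweep on a word RAM needs the same time merely to say which loops are small. Both bounds hold in the worst case for Reeb graphs of geodesic distance, and one algorithm matches both up to an additive inverse-Ackermann term per node. We also prove an $\Omega(n\log n)$ bound for constructing the Reeb graph of a Rips complex by such a sweep.

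## 1 Introduction

Many data sets lie near a hidden graph, and recovering that graph is a basic task in geometric data analysis. Ge, Safa, Belkin and Wang [9] proposed a simple method for it. They build a Rips complex, compute the Reeb graph of the geodesic distance to a base point, and remove the features whose persistence is below a threshold.

In this paper we ask how far the last two stages can be accelerated.

**Motivation.** The running times quoted in [9] are $O(n\log n)$ for the Reeb graph and $O(n\log^2 n)$ for the sizes of its features. The second has been reduced to $O(n\log n)$ [10]. Such bounds are usually called optimal because the problems contain sorting. For skeletonization this explanation is incomplete: Dijkstra's algorithm delivers the points in sorted order, and distances with $O(\log n)$ bits can be sorted in linear time. After sorting, branch-features need only union-find. One may hope that the same is true of loop-features.

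There is a second reason for hope. The skeleton reproduces the sizes of hidden loops only approximately, so the threshold need not be applied exactly. We therefore allow a relative tolerance $\eta$ and study the cost as a function of it.

**New work.** Let $1/n\le\eta\le1/2$, and let the input be sorted. Our contributions are as follows.

(1) Building the small loops of a Reeb graph requires $\Omega(n\log(1/\eta))$ operations in the free group on its arcs (Theorem 4.3). This bounds the size of the description, whatever time is spent finding it. We show that a shorter description would give a hyperbolic 3-manifold a presentation too short for its volume.

(2) A deterministic or Las Vegas sweep needs $\Omega(n\log(1/\eta))$ time to decide which loop-features are small. This holds with arbitrary operations on $\Theta(\log n)$-bit words, and even if the sweep reads $n^{1-\delta}$ nodes ahead for a fixed $\delta>0$ (Theorem 4.5). In the same model, constructing the Reeb graph of a bounded-degree Rips complex takes $\Omega(n\log n)$ time (Theorem 4.6).

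(3) One sweep both identifies and builds the small loops in $O(n(\log(1/\eta)+\alpha(n)))$ time, where $\alpha$ is the inverse Ackermann function (Theorem 3.1).

The lower bounds are unconditional, and all of them use geodesic distance functions. They do not cover an algorithm that reads its whole input first and reports only the feature sizes. The complexity of that task remains open.

**Related work.** Loop-features were introduced by Agarwal et al. [1]. Georgiadis et al. [10] compute them by a sweep using mergeable trees. Their logarithmic lower bound for mergeable trees without cuts comes from sorting, and Glisse's bound for persistence on trees [11] also counts comparisons. We know of no $\Omega(n\log n)$ bound for sorted input. Reeb graphs of complexes of size $n$ can be built in $O(n\log n)$ time, by a randomized algorithm [12] or by a deterministic sweep [15]. Both problems are known to be closely related to dynamic connectivity [6, 15], and our sweep reductions draw on that relation.

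The sweep bounds use the method of Pătraşcu and Demaine [16]. The layers of permutations, the counting of information transfer and the use of separators are theirs. Their connectivity theorem cannot simply be quoted, because a sweep knows in advance when each edge will disappear. We prove the version with a fixed schedule in full.

The straight-line bound has a different source. For programs without cancellation, Charikar et al. [3] proved a gap of order $\log n/\log\log n$ between grammars and Lempel–Ziv parsings. For offline planar range sums with subtraction, Chazelle [4] proved $\Omega(n\log\log n)$. We allow cancellation and obtain a full logarithm, but our group is not commutative. Hyperbolic volume was used for a combinatorial lower bound by Sleator, Tarjan and Thurston [17]. The inequality we need is due to Cooper [5].

Our algorithm adapts the dyadic time decompositions of Dobkin and Suri [7] and Eppstein [8].

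## 2 Reeb Graphs and Their Loops

A *contour* of a function $f$ is a connected component of a level set. The Reeb graph $R$ is obtained by collapsing each contour to a point. We treat $R$ as a graph with at most $n$ nodes, which have distinct *heights* $f(v)$. Each node has at most two lower arcs and $O(1)$ upper arcs. A node with two lower arcs is a *down-fork*.

A *loop formed by* a down-fork $s$ is a simple cycle whose highest node is $s$. Its *height* is $f(s)$ minus the height of its lowest node. Following [9], the *size* of $s$ is the least height of a loop formed by $s$. If there is no such loop, we set the size to infinity.

Given a threshold $\tau>0$ and a tolerance $\eta$, **loop filtering** is the following task: accept every down-fork of size at most $\tau$, and reject every down-fork of size greater than $(1+\eta)\tau$. A *witness* for $s$ is a loop formed by $s$ of height at most $(1+\eta)\tau$. An exact algorithm solves this problem for every $\eta$.

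Call $R$ *geodesic* if exactly one node $o$ has no lower arc. Give each arc the difference of its end heights as its length. Every node then has a descending path to $o$, so $f-f(o)$ is the distance to $o$. Thus $R$ is the Reeb graph of its own geodesic distance.

Any graph with heights, connected or not, can be made geodesic by *adding a trunk*. This is an ascending path, more than $2\tau$ below the rest, with one node joined to each local minimum. It at most doubles the number of nodes and creates no down-fork. No witness uses it.

**Models of computation.** The input is an array of records sorted by height. A record contains the height of a node and the positions of all its neighbors. For a simplicial complex, it also lists the incident triangles.

A *sweep with lookahead $D$* gives its answer for node $i$ before reading any record beyond $i+D$. It runs on a RAM with $O(1)$ registers and words of $w=\Theta(\log n)$ bits. Any instruction set is allowed.

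For the second model, orient the arcs and let $F$ be the free group on them. A *straight-line program* is a sequence of elements of $F$, called steps. Each step is a product of two factors, and each factor is $1$, an arc, an earlier step, or the inverse of one of these. The program *builds* a loop formed by $s$ if some step equals the word read along that loop from $s$, in either direction. This model includes concatenating and reversing paths, sharing subpaths, and cancelling backtracks.

## 3 Method

### 3.1 Basic algorithm

**Step 1: Round the heights.** Let $q=2^m$ be the least power of two with $q\ge1/\eta$. Put node $v$ in *phase* $\lfloor qf(v)/\tau\rfloor$. Consider an arc with lower end in phase $i$ and upper end in phase $j$. It is inserted when its upper end is read, and stays *live* until the end of phase $i+q$. If $j>i+q$, it is never live.

When $s$ is read, every loop formed by $s$ of height at most $\tau$ consists of live arcs. Conversely, a cycle of live arcs through $s$ has height less than $\tau+\tau/q$. So it suffices to accept $s$ exactly when its second lower arc closes a cycle of live arcs.

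**Step 2: Contract along dyadic blocks.** A *block* is a dyadic interval of phases of length at most $2q$. Let $E(I)$ be the set of arcs inserted before block $I$ and live throughout it. This set is empty if $I$ has length $2q$. Otherwise it contains $E(I')$, where $I'$ is the parent of $I$, and we put $N(I)=E(I)\setminus E(I')$.

The arc above belongs to $N(I)$ exactly when $I$ is a maximal block inside $[j+1,i+q]$. On insertion we append it to these $O(m)$ lists.

We *open* a block when its first node is read, parents first. An open block has a map $\rho_I$ that sends each node to a representative of its component in $E(I)$. For a block of length $2q$ this is the identity. For any other block, form an auxiliary graph with an edge $\rho_{I'}(u)\rho_{I'}(v)$ for each arc $uv\in N(I)$, and compute a rooted spanning forest. If $\rho_{I'}(u)$ occurs in this graph, then $\rho_I(u)$ is the root of its tree. Otherwise $\rho_I(u)=\rho_{I'}(u)$. We evaluate these maps on demand and cache their values.

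Within phase $j$, we start a fresh union-find structure on the representatives $\rho_{\{j\}}(u)$, creating elements as needed. We feed it the live arcs as they are inserted. It represents the components of the live arcs, and so answers the question of Step 1.

**Time complexity.** Each node opens $O(m)$ blocks, and the lists $N(I)$ have total length $O(nm)$. On behalf of the arc above, we evaluate $\rho_I$ only for blocks containing $j$ or $i+q+1$. There are $O(m)$ such blocks, and each evaluation takes constant time given the parent's value.

Roots and cached values are kept in arrays indexed by block length and node. Pending lists concern only the next $q$ phases, so they fit in cyclic arrays with $O(q)=O(n)$ entries. Each entry is stamped with its block, which lets us ignore stale entries and skip empty phases. Union-find adds $O(n\alpha(n))$ time.

### 3.2 Recovering the loops

With each cached value $\rho_I(u)$, store a program step for a walk from $u$ to $\rho_I(u)$. Each auxiliary edge then receives a walk with $O(1)$ multiplications. So does each path to a root in an auxiliary forest, if we work outward from the root. In the union-find structure, store a walk with each parent pointer, and multiply these walks during path compression [18].

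The arcs chosen for the forests of the current blocks, together with those that caused a union in the current phase, form a forest of live arcs. All walks to representatives lie in this forest. When the second lower arc of $s$ closes a cycle, the walk from $s$ to the other end of that arc therefore cancels to a simple path. Appending the arc builds a witness. We have proved the following.

**Theorem 3.1** *For $1/n\le\eta\le1/2$, a deterministic sweep without lookahead solves loop filtering in $O(n(\log(1/\eta)+\alpha(n)))$ time. Within the same time it writes a straight-line program that builds a witness for every accepted down-fork.*

## 4 Lower Bound Results

We now give three families of hard inputs. Throughout, $n$ is sufficiently large. A bound of $\Omega(n)$ is immediate in each case from the number of outputs, so we may assume that the argument of each logarithm exceeds any fixed constant.

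### Example 1: Tilted grids

Under a linear height function, a thin slab of the square grid is a staircase. We will make all translates of two long staircases appear as witnesses.

Read a positive word in $a,b$ as a lattice path with steps $a=(1,0)$ and $b=(0,1)$. Suppose it has $x$ letters $a$ and $y$ letters $b$, and put $H(i,j)=yi-xj$. Call the word *straight* if $0\le H\le x+y-1$ along its path from the origin. These are the classical Christoffel paths [2].

Let $\varphi$ be the automorphism of the free group $F(a,b)$ given by
$$\varphi(a)=aab,\qquad \varphi(b)=ab .$$
It acts on letter counts by the matrix $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$.

**Lemma 4.1** *The words $\varphi^m(a)$ and $\varphi^m(b)$ are straight, have coprime letter counts, and have length at most $3^m$.*

*Proof.* The last two claims follow from $\det A=1$ and the definition of $\varphi$. For the first, write $\varphi=\lambda\circ\mu$, where $\lambda$ replaces $b$ by $ab$, $\mu$ replaces $a$ by $ab$, and each fixes the other letter. The words $a$ and $b$ are straight, so it suffices to show that $\lambda$ and $\mu$ preserve straightness.

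Take a straight word with counts $(x,y)$. Under either substitution, the new height after the image of a prefix equals the old height after that prefix. It remains to check the middle of each inserted $ab$. Under $\lambda$, the height there lies between $0$ and $(x+y-1)+y$, and the new length is $x+2y$. Under $\mu$, the old height before a letter $a$ is at most $x-1$. The middle height then lies between $0$ and $(x-1)+(x+y)$, and the new length is $2x+y$. ∎

**The graph.** Let $N=\lfloor\sqrt n/10\rfloor$, and let $m$ be the largest integer with $3^m\le\eta^{-1/2}/10$. Then $3^m\le N$ and $m=\Theta(\log(1/\eta))$.

For each $W\in\{\varphi^m(a),\varphi^m(b)\}$, with counts $(x,y)$ and length $\ell=x+y$, take a copy of the grid $\{0,\dots,2N\}^2$ with heights $H$. For every $p\in\{0,\dots,N-1\}^2$, add a down-fork $s_p$ at height $H(p)+\ell-3/4$, joined to $p$ and to $p+(x,y)$. Put $\tau=\ell-1/2$. Make the heights distinct by moving each by less than $1/10$.

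Finally, rescale one copy so that the two thresholds agree, shift it to avoid ties, and add a trunk. The result is a geodesic Reeb graph with at most $40N^2\le n$ nodes.

We claim that *$s_p$ has size at most $\tau$, and its only witness consists of its two arcs and the path $W$ from $p$.*

By Lemma 4.1, this cycle is formed by $s_p$ and has height at most $\tau$. Since $(1+\eta)\tau\le\ell-1/4$, every grid node of a witness lies in the slab $0\le H-H(p)\le\ell-1$. From relative height $z$ in this slab, the step $a$ stays inside exactly when $z<x$, and the step $b$ exactly when $z\ge x$. Likewise, exactly one backward step stays inside. So the component of $p$ in the slab is a path that spells $W$ periodically.

If a witness contains another node $s_{p'}$, then $p'$ lies in the slab and $s_{p'}$ lies below $s_p$. Hence $H(p')=H(p)$, and coprimality gives $p'\in p+\mathbb Z(x,y)$. Such a node only bypasses a different period of the path, so it lies on no simple cycle through $s_p$ in the slab. This proves the claim.

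**The manifold.** Define the *length* of a group presentation as $\sum_r\max(|r|-2,0)$, summed over its relators. We use two published theorems.

- *Cooper* [5]: a closed hyperbolic 3-manifold has volume at most $\pi$ times the length of any presentation of its fundamental group.
- *Thurston* (see [14]): the mapping torus of a pseudo-Anosov homeomorphism of a closed orientable surface is hyperbolic.

We have $\mu([a,b])=[a,b]$ and $\lambda([a,b])=a[a,b]a^{-1}$. So $\varphi$ acts on $Q=\langle a,b\mid[a,b]^2\rangle$, and we may form
$$\Delta=Q\rtimes_\varphi\langle t\rangle .$$
The group $Q$ is the orbifold fundamental group of a torus with one cone point of order two. Up to an inner automorphism, $\varphi$ is induced by the Anosov map $A$. A power of this map lifts to a pseudo-Anosov map of a closed surface covering the orbifold. By Thurston's theorem, some subgroup $\Delta_0\le\Delta$ of finite index $i_0$ is the fundamental group of a closed hyperbolic 3-manifold. Let $v_0$ be its volume. These manifolds go back to Jørgensen [13].

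**Lemma 4.2** *Let $c=v_0/(\pi i_0)$. Every presentation of a subgroup $\Delta'\le\Delta$ of finite index $i$ has length at least $ci$.*

*Proof.* Let the presentation have length $\Lambda$, and let $j=[\Delta':\Delta'\cap\Delta_0]$. Take the corresponding $j$-fold cover of the presentation complex and collapse a spanning tree. This presents $\Delta'\cap\Delta_0$ with length at most $j\Lambda$. That group has index $ij/i_0$ in $\Delta_0$, so Cooper's theorem gives $ijv_0/i_0\le\pi j\Lambda$. ∎

Intuitively, the witnesses describe the gluing map of a manifold whose volume is of order $mN^2$. A short program would describe that manifold too cheaply.

**Theorem 4.3** *For $1/n\le\eta\le1/2$, there are a geodesic Reeb graph with at most $n$ nodes and a threshold $\tau$ with the following property. Every straight-line program that builds a witness for each down-fork of size at most $\tau$ has $\Omega(n\log(1/\eta))$ steps.*

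*Proof.* Take the graph above and a program with $S$ steps.

Let $\Gamma$ be the Cayley graph of $(\mathbb Z/N)^2$ with generators $a,b$. Its fundamental group is the kernel of $F(a,b)\to(\mathbb Z/N)^2$, which $\varphi$ preserves. On this kernel, $\varphi^m$ is induced by a map $\Gamma\to\Gamma$. The map sends the vertex $p$ to $A^mp$. It sends the $a$-edge and the $b$-edge leaving $p$ to the paths $\varphi^m(a)$ and $\varphi^m(b)$ leaving $A^mp$.

Form the mapping torus of this map, and attach a disc along the path $[a,b]^2$ from every vertex of $\Gamma$. These discs kill exactly the normal closure of $[a,b]^2$ in $F(a,b)$. The resulting fundamental group is therefore
$$\Delta'=\ker\big(Q\to(\mathbb Z/N)^2\big)\rtimes\langle t^m\rangle ,$$
which has index $mN^2$ in $\Delta$.

Collapse a spanning tree of $\Gamma$ to obtain a presentation of $\Delta'$. Its generators are the remaining edges of $\Gamma$ and one letter $t_p$ for each vertex. There are $N^2$ relators of length at most $8$ from the discs. For each of the $2N^2$ edges $e=pp'$ there is also a relator
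$$e\,t_{p'}\,W_e^{-1}\,t_p^{-1},$$
where $W_e$ is the word of the image path of $e$. Tree edges are read as $1$.

Now apply a homomorphism to the program. Send each grid arc to the corresponding edge of $\Gamma$ modulo $N$, again reading tree edges as $1$. Send every other arc to $1$. By the claim, each $W_e$ or its inverse is a step of the resulting program.

Introduce one new generator for each step, with its defining relator of length at most $3$. This does not change the group. Each $W_e$ can now be replaced by a single letter, so the edge relators have length at most $4$. The presentation has length at most $S+6N^2+4N^2$. Lemma 4.2 gives
$$S\ge(cm-10)N^2=\Omega(n\log(1/\eta)).\qquad∎$$

Taking $\eta=1/n$ shows that building a loop of least height for every loop-feature requires $\Omega(n\log n)$ steps.

### Example 2: Scheduled permutations

We next show that a sweep cannot save time by omitting the loops. We begin with an auxiliary game.

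Let $L=2^m$. There are $2L$ *slots*, each initially holding the identity permutation of $\{1,\dots,k\}$. Put $c_t=L+1+\mathrm{rev}(t)$, where $\mathrm{rev}$ reverses an $m$-bit number. In round $t=0,\dots,L-1$, the algorithm receives permutations $\pi_t$ and $\sigma_t$, and slot $c_t$ is set to $\pi_t$. Let $\Pi_t$ be the current composition of slots $1,\dots,c_t$, with slot $1$ applied first. Before the next round, the algorithm must say whether $\sigma_t=\Pi_t$.

We charge only for *probes*, that is, reads and writes of $w$-bit cells with $w$-bit addresses. The round number and the current input are free. Everything else is carried between rounds in memory, whose initial contents are fixed in advance.

**Lemma 4.4** *Choose the $\pi_t$ independently and uniformly, and put $\sigma_t=\Pi_t$. For any deterministic algorithm that is correct on all inputs, the number $T$ of probes satisfies*
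$$(m+2w+1)\,\mathbb E[T]\ \ge\ \tfrac12\,mL\log_2k!-L .$$

*Proof.* Let $I$ and $J$ be the first and second halves of a dyadic interval of rounds, each of length $\ell$. Fix the $\pi_t$ outside $I$, and write $x=(\pi_t)_{t\in I}$.

By bit reversal, the slots of $I$ and $J$ alternate, beginning with one of $I$. The product $\Pi_t$ at the $i$-th slot of $J$ contains exactly the first $i$ unknown permutations, once each. Solving for them in turn shows that $(\Pi_t)_{t\in J}$ determines $x$.

In the run for $x$, let $A_x$ and $B_x$ be the sets of cells probed during $I$ and $J$. Let the *code* of $x$ list the addresses in $A_x\cap B_x$ and their contents at the end of $I$. It has a prefix-free encoding of length $b_x=(2w+1)|A_x\cap B_x|+1$.

Say that a set $Z$ of cells *fits* $x$ if it contains $A_x\setminus B_x$ and avoids $B_x\setminus A_x$. Suppose that $Z$ fits both $x$ and $y$, and that their codes agree. Run the algorithm on the input for $x$ through the end of $I$, and then on the input for $y$.

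At the start of $J$, every cell of $B_y$ has the same contents as in the run for $y$. For cells of $A_y\cap B_y$, this follows from the code. A cell of $B_y\setminus A_y$ lies neither in $Z$ nor in $A_x\cap B_x$, so it is not in $A_x$. It was therefore untouched during $I$ in both runs. Hence the mixed run agrees with the run for $y$ throughout $J$, and answers yes in every round of $J$. Correctness implies that $x$ and $y$ have the same products $\Pi_t$ on $J$, so $x=y$.

Kraft's inequality now gives $\sum_{x:\,Z\text{ fits }x}2^{-b_x}\le1$ for every $Z$. A uniformly random $Z$ fits $x$ with probability at least $2^{-|A_x|-|B_x|}$. Averaging over $Z$ gives $\sum_x2^{-b_x-|A_x|-|B_x|}\le1$, and Jensen's inequality yields
$$\mathbb E\big[b_x+|A_x|+|B_x|\big]\ge\ell\log_2k! .$$

Average over the remaining permutations and sum over the $L-1$ pairs $(I,J)$. The lengths $\ell$ sum to $mL/2$. The terms $|A_x|+|B_x|$ sum to at most $mT$. A cell in $A_x\cap B_x$ has two consecutive probes, one in $I$ and one in $J$, and these probes determine the pair $(I,J)$. So the terms $|A_x\cap B_x|$ sum to at most $T$. The lemma follows. ∎

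**A timed graph.** We encode the game by a graph whose edges are born and die. It has columns $0,\dots,2L$ of $k$ vertices each. Slot $j$ is a perfect matching from column $j-1$ to column $j$. The identity matchings are born at time $0$. Round $t$ consists of four events.

| Time | Event |
|---|---|
| $4t+1$ | The identity matching in slot $c_t$ dies. |
| $4t+2$ | The matching $\pi_t$ is born in slot $c_t$. |
| $4t+3$ | A *test* matching $\sigma_t$ from column $t$ to column $c_t$ is born. |
| $4t+4$ | The test matching dies. |

All remaining edges die at time $4L+1$. Just before the test, the living edges form $k$ disjoint paths. Since slots $1,\dots,L$ never change, $\sigma_t=\Pi_t$ holds exactly when each test edge has both ends on one path.

Name each edge by its matching and its left endpoint. A *port* is a pair consisting of a vertex and a matching that touches it. The permutations affect only which right port belongs to which edge.

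**The graph.** Put $\tau=4L+2$. Create a node for each port, at height equal to the birth time of its matching. Join the ports of each vertex in an ascending path.

For an edge $e$ that dies at time $d$, create a node $z_e$ at height $d-\tau<0$, and a node $x_e$ at its birth time. Join $z_e$ to the left port of $e$ and to $x_e$. Join $x_e$ to the right port of $e$.

Add $D$ isolated padding nodes at each height $4t+4$. Break ties by fixed perturbations smaller than $1/10$, so that within each matching the nodes $x_e$ come first, then the left ports, then the right ports. Add a trunk.

This geodesic Reeb graph has $O(L(k+D))$ nodes. Its heights and their order are fixed. Only $O(k)$ records depend on $\pi_t$ and $\sigma_t$, and they lie near heights $4t+2$ and $4t+3$.

**Theorem 4.5** *Let $1/n\le\eta\le1/2$ and $1\le D\le n/2$. Every deterministic or Las Vegas sweep with lookahead $D$ that solves loop filtering takes expected time*
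$$\Omega\big(n\log\min\{1/\eta,\ n/D\}\big)$$
*on some geodesic Reeb graph with at most $n$ nodes.*

*Proof.* Put $M=\min\{1/\eta,n/D\}$, and let $L$ be the largest power of two not exceeding $\sqrt M$. Choose $k=\Theta(n/L)$ so that the graph has at most $n$ nodes. This is possible because $LD\le n/\sqrt M$. We then have $k=\Omega(\sqrt n)$ and $\eta\tau\le1$.

The right ports of the test edges of round $t$ are down-forks. We show that they are all accepted exactly when $\sigma_t=\Pi_t$.

If $\sigma_t=\Pi_t$, each test edge closes a cycle with its own path. All edges of this cycle die at time $4t+4$ or later. The corresponding loop has height at most $\tau-1+1/5$, so its down-fork must be accepted.

Otherwise, consider the first test edge, in the order of right ports, that joins two different paths. Its ends are not connected by the living edges that precede it. So any loop formed by its right port uses the trunk, or a node $z_e$ of an edge that died by time $4t+1$. Such a loop has height at least $\tau+2-1/5>(1+\eta)\tau$. This down-fork must be rejected.

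A sweep therefore plays the game. Place the fixed records in the initial memory. In round $t$, write the $O(k)$ records that depend on this round, and restore the registers. Run the sweep until it has answered for the test ports, and then save the registers. The padding prevents it from reading a record that depends on a later round. The overhead is $O(Lk)=O(n)$ probes.

Since $m,w=O(\log n)$ and $\log k!=\Omega(k\log n)$, Lemma 4.4 gives $\Omega(mLk)=\Omega(n\log M)$ probes. This dominates the overhead. For a Las Vegas sweep, fix its random bits, apply the bound, and average. ∎

The pairing sweep of [1, 10] uses mergeable trees without cuts. It finds the lowest node of each loop-feature by a nearest-common-ancestor query, and needs $O(1)$ insertions and merges per node. Theorem 4.5 thus shows that these operations need $\Omega(\log n)$ amortized time on the word RAM, even when the labels are $1,\dots,n$.

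### Example 3: Rips complexes

The same timed graph gives a bound for the stage before simplification. A sweep that constructs a Reeb graph knows how many contours lie just above the current vertex. We ask it only for this number.

**The complex.** For each vertex $u$ of the timed graph, create $u^-$ at height $-1$ and $u^+$ at height $4L+2$. Give each port a vertex at its birth time minus $1/2$. Give each edge $e$ a vertex $x_e$ at its birth time and a vertex $y_e$ at its death time.

Let $T_u$ be the tree formed by the ascending paths $u^-\,p\,x_e\,y_e$, where $e$ ranges over the edges at $u$ and $p$ is the port of $e$ at $u$. There are at most five such paths. Cone $T_u$ to $u^+$, and take the union of these cones. Add $D$ isolated vertices at each height $4t+17/4$, and break ties by small fixed perturbations.

The union of the trees $T_u$ has no 3-cycle, and the apexes are pairwise nonadjacent. The neighbors of $u^+$ induce exactly $T_u$. So every 3-cycle of the complex bounds a triangle.

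Consider a level $z$ between $0$ and $4L+1$. Projection from $u^+$ identifies the level set in its cone with the part of $T_u$ at height at most $z$, which is connected. Two cones meet only along edges $x_ey_e$, and such an edge crosses the level exactly while $e$ is alive. Between events, the contours therefore correspond to the components of the timed graph.

It remains to make the height a geodesic distance. Rescale the heights affinely to values $f(v)\in[3/4,1]$, and give all existing edges length $1$. Take a smallest complete binary tree with at least one leaf for each vertex $v$. Give it unit edges, and let $o$ be its root and $h$ its depth. Join each $v$ to its own leaf by an edge of length $f(v)$. This adds no 3-cycle. The graph distance from $o$ to $v$ is $h+f(v)$, since every other route has length at least $h+3/2$.

In the shortest-path metric, two distinct vertices are within distance $1$ exactly when they are adjacent. Hence this is the two-dimensional Rips complex that [9] builds at scale $r=1$, with its distance function from $o$.

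**Theorem 4.6** *Let $1\le D\le n/2$. Consider two-dimensional Rips complexes of bounded degree on at most $n$ points of a metric space, sorted by graph distance from a base point. Every deterministic or Las Vegas sweep with lookahead $D$ that reports the number of contours just above each vertex takes expected time $\Omega(n\log(n/D))$ on some such complex.*

*Proof.* Choose $L$ and $k$ as in Theorem 4.5, with $M=n/D$. Consider the level just above the last birth in the test of round $t$. The edges from the binary tree contribute a number of contours that is known in advance. The remaining number equals $k$ exactly when $\sigma_t=\Pi_t$.

Up to the last padding vertex, every record is either fixed or depends only on the round in which it lies. Each round has $O(k)$ dependent records, and the padding separates its test from those of later rounds. The simulation in Theorem 4.5 therefore applies, and Lemma 4.4 gives the bound. ∎

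In particular, the running time of Parsa's algorithm [15] is optimal among these sweeps, even when sorting is free.
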